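# Pathwidth and the size of totally unimodular programs for finding MAPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Abdelbar transformed the maximum a posteriori (MAP) problem on belief networks into cost-based abduction. Pointing to total unimodularity, he asked whether some class of networks yields polynomially solvable systems. In this paper, we determine how far total unimodularity can go when the domains are large. Fix any network structure, let $p$ be the pathwidth of its moral graph, and let every variable have $d$ values. Consider totally unimodular programs that compute the MAP value, with constraints independent of the probability tables and an objective differentiable in the table entries. We prove that the smallest such program has $d^{p+1}$ constraints, up to a factor polylogarithmic in $d$. The lower bound is unconditional, and it allows arbitrary auxiliary variables and real right-hand sides. Consequently, with bounded in-degree and unrestricted domain size, a class of structures has such programs of polynomial size if and only if its pathwidth is bounded. In particular, trees do not.

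## 1. Introduction

In cost-based abduction [6], we are given hypotheses with nonnegative costs, Horn rules over these hypotheses, and a goal. We seek the cheapest set of assumptions from which the rules derive the goal. Santos [14] expresses this task as an integer linear program (ILP). Santos and Santos [15] study when the constraint matrix is *totally unimodular* (TU), meaning that all its square subdeterminants lie in $\{-1,0,1\}$. In that case linear programming solves the ILP.

A belief network [12] consists of a directed acyclic graph $(V,E)$, which we call its *structure*, and a conditional probability table for each node $v$ given its parents $\pi(v)$. A full assignment $A$ has probability
$$P(A)=\prod_{v\in V}P\big(A(v)\mid A|_{\pi(v)}\big).$$
The MAP problem asks for a most probable full assignment extending the evidence.

Abdelbar [1] gives a linear-time transformation from MAP to cost-based abduction. Its rules do not depend on the probabilities. The proofs below a cost threshold represent exactly the assignments extending the evidence, and each costs $-\log P(A)$ plus a common offset. He combines the transformation with Santos' ILP and, citing [15], closes by asking whether some class of networks leads to polynomially solvable systems. Trees are the natural candidates, since for them MAP is solved by a linear program of linear size, over the *local polytope* [18].

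The closest published lower bounds that we know concern shortest-path formulations. Fiorini and Pashkovich [8] prove lower bounds for uncapacitated flow formulations and ask for bounds in the capacitated case. Komarath, Pandey and Rahul [10] show that pathwidth determines the size of monotone algebraic branching programs for homomorphism polynomials. TU programs are more general: they include capacitated flows and minimum cuts, and they can be exponentially smaller than shortest-path formulations [8]. Their solutions may also represent fractional mixtures of assignments. For example, the local relaxation of a binary pairwise model reduces to a minimum cut [9]. With more values, that relaxation is as hard as general linear programming [13].

In this paper, we find the size of the smallest TU program for every fixed structure, up to a factor polylogarithmic in the domain size $d$. It is $d^{p+1}$, where $p$ is the pathwidth of the moral graph. Theorem 10 proves this under each of three alternative requirements:

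- The constraints are independent of the tables, the objective is differentiable in the table entries, and the optimum gives the MAP value.
- The program projects onto a relaxation of MAP at least as tight as the local polytope.
- The program has integral right-hand sides and, as in [1], its integer solutions below a threshold reproduce the assignment costs up to an offset. Here it may be designed freely for one particular network, which we construct with real table entries.

Thus there is a tree with seven nodes and $O(d^2)$ table entries that needs $d^{3-o(1)}$ constraints, and no polynomial bound holds for all trees. Section 2 gives the upper bound, which is ordinary dynamic programming. Section 3 proves the lower bound.

## 2. Algorithm

**Notation.** Let $n=|V|$, and let every node have domain $[d]=\{1,\dots,d\}$. A *family* is a set $e=\{v\}\cup\pi(v)$. A *line* $\ell$ of $e$ is an assignment to $e$. Its cost $\theta_\ell$ is the negative natural logarithm of its table entry. The *moral graph* joins any two nodes that share a family. Connectivity of node sets always refers to induced subgraphs of this graph.

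**Notation.** A *path decomposition* of $K\subseteq V$ is a sequence of subsets of $K$, called bags, that covers the nodes and moral edges within $K$, with each node occurring in consecutive bags. Let $\kappa(K)$ be the least possible size of the largest bag, with $\kappa(\emptyset)=0$. Put $\kappa=\kappa(V)=p+1$. Then $\kappa(K)$ is the maximum of $\kappa$ over the components of $K$, and
$$\kappa(K)\le |Z|+\kappa(K\setminus Z)\qquad\text{for } Z\subseteq K.$$
Every family is a clique, so it lies in some bag of any path decomposition of $V$.

**Algorithm 1.**

*Input:* a belief network with positive entries, evidence $\mathcal E$, and a path decomposition $Y_1,\dots,Y_k$ of $V$ with $k\le n$ and all $|Y_i|\le\kappa$.

*Output:* a cost-based abduction system and an ILP for it.

*Procedure:*

(i) Allot each family to one bag containing it. Put $Y_0=Y_{k+1}=\emptyset$.

(ii) For $0\le i\le k$ and each assignment $\sigma$ to $Y_i\cap Y_{i+1}$, create a hypothesis $h_{i,\sigma}$. It costs $0$ if $i=0$ and cannot be assumed otherwise. The goal is $h_{k,\emptyset}$.

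(iii) For $1\le i\le k$ and each assignment $\rho$ to $Y_i$ compatible with $\mathcal E$:

- create a hypothesis $a_{i,\rho}$ whose cost is the sum of $\theta_{\rho|e}$ over the families $e$ allotted to $Y_i$;
- create the rule $h_{i-1,\sigma}\wedge a_{i,\rho}\to h_{i,\sigma'}$, where $\sigma$ and $\sigma'$ are the appropriate restrictions of $\rho$.

(iv) Regard this rule as an arc from $h_{i-1,\sigma}$ to $h_{i,\sigma'}$ with the cost of $a_{i,\rho}$. Output the program for a cheapest unit flow from $h_{0,\emptyset}$ to the goal.

Step (iv) uses flow conservation in place of Santos' constraints, so the matrix is TU. There are $O(nd^\kappa)$ variables and constraints. Because each node occupies consecutive bags, the paths to the goal correspond bijectively to the assignments $A\supseteq\mathcal E$. The path of $A$ costs $-\log P(A)$.

## 3. Analysis

The structure is fixed throughout. Given a size parameter $m$, the letter $L$ denotes a bound of the form $(C\log 2m)^C$. Here $C$ depends only on the structure and may change between occurrences. We write $[S]$ for the truth value of a statement $S$.

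The plan is to represent each assignment by a minimal linear dependency and to show that, on average, one constraint serves at most $Ld^{n-\kappa}$ assignments. Lemma 3 reduces the problem to dependencies that are cycles or cuts of a graph, or that involve few directions. Lemmas 5 and 6 treat these cases, Lemma 8 does the counting, and Lemma 9 returns to linear programs.

**Definition 2.** A *configuration* is a finite indexed collection $(g_j)$ of real vectors. It is *regular* if it has the same independent subsets as the columns of a TU matrix. A *dependency* is a vector $y$ with $\sum_j y_jg_j=0$, and a *circuit* is a nonzero dependency of minimal support. A configuration is *basic* if its matroid is graphic or cographic, or if its nonzero vectors have at most ten directions. A *joint* is either empty, or one nonzero vector, or three pairwise nonparallel vectors in a plane.

Regularity is preserved by deleting members, adding multiples of members, projecting along members, and matroid duality. A regular configuration has at most three directions in any plane. We also use the following published facts.

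**(F1)** Two real representations of a regular matroid differ only by a linear isomorphism and nonzero rescalings of the vectors [5].

**(F2)** If $T$ is a joint, $Y_1\cup T$ and $Y_2\cup T$ are regular, and their spans intersect in $\operatorname{span}T$, then $Y_1\cup Y_2\cup T$ is regular [4; 16, Section 19.4].

**(F3)** Let $Y$ be a regular configuration of nonzero, pairwise nonparallel vectors that is not basic. Then there are a partition $Y=Y_1\cup Y_2$ and a joint $T\subseteq\operatorname{span}Y$ such that $Y\cup T$ is regular, the spans of $Y_1\cup T$ and $Y_2\cup T$ intersect in $\operatorname{span}T$, and $|Y_i|+|T|<|Y|$ for $i=1,2$. This is Seymour's theorem on 1-, 2- and 3-sums [17], expressed in vectors through (F1) and (F2).

The first lemma is a weighted vector form of the star decomposition of Aprile and Fiorini [2].

**Lemma 3.** *Let $J$ be a regular configuration with $m\ge2$ marked members. There are a partition of $J$ into parts $X_i$, possibly empty, and joints $T_i$ such that:*

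1. *each part has at most $m/2$ marked members;*
2. *$J$ together with all the joints is regular;*
3. *the disjoint union of the joints, called the hub, is basic;*
4. *if the support of a circuit $y$ meets at least two parts, then for each part $X_i$ that it meets,*
$$\xi_i:=\sum_{j\in X_i}y_jg_j=\hat y_g\,g$$
*for some $g\in T_i$ and $\hat y_g\ne0$. These coefficients form a circuit $\hat y$ of the hub.*

**Proof.** Write $U_i=\operatorname{span}(X_i\cup T_i)$. Consider the choices satisfying 1, 2 and
$$u_i\in U_i,\quad \sum_i u_i=0\quad\Longrightarrow\quad u_i\in\operatorname{span}T_i\ \text{ for all } i. \tag{1}$$
Singleton parts qualify, with $T_i$ a copy of the member, or empty if the member is zero. Take a choice whose hub has the fewest directions.

Suppose that the hub is not basic. Apply (F3) to a set $Y$ of representatives of its directions. Let $H_1$ and $H_2$ be the spans of $Y_1\cup T$ and $Y_2\cup T$. Each $T_i$ lies in $H_1$ or $H_2$, since any two vectors of a three-vector joint span it. Assign each index $i$ to a side containing $T_i$. By symmetry, the parts on side 1 have at most $m/2$ marked members in total. Merge them into one part with joint $T$.

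Property 2 persists. The old hub together with $T$ is regular, and (1) lets us add the old parts one at a time by (F2).

Condition (1) also persists. In a vanishing sum for the new parts, expand the term of the merged part as a vector of $\operatorname{span}T$ plus terms $u_i\in U_i$. Since the old joints span $T$, the old condition puts every $u_i$, on either side, in $\operatorname{span}T_i$. The term of the merged part therefore lies in $H_1\cap H_2=\operatorname{span}T$.

The new hub lies in $H_2$. Any of its vectors that is parallel to a member of $Y_1$ lies in $\operatorname{span}T$, and so is parallel to a member of $T$. Hence it has at most $|Y_2|+|T|<|Y|$ directions. This contradiction proves 3.

For 4, minimality of $y$ gives $\xi_i\ne0$, and (1) gives $\xi_i\in\operatorname{span}T_i$. Suppose that $|T_i|=3$. The portions of the support inside and outside $X_i$ are independent, and their spans meet only in the line through $\xi_i$. So one portion has a span that meets the plane of $T_i$ in just this line. Project along all but one member of that portion. The projection is injective on the plane and makes the remaining member parallel to $\xi_i$. A fourth direction in the plane is impossible, so $\xi_i$ is parallel to a member of $T_i$.

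Finally, any dependency among the $\xi_i$ expands to a dependency within the support of $y$, which must be a multiple of $y$. Thus $\hat y$ is a circuit. ∎

The next definition records how much each member of a dependency contributes to each table.

**Definition 4.** Let $K\subseteq V$ be nonempty and connected. A *test* on $K$ is a tuple $\tau=(v,t,e,e')$, where $v\in K$, $t$ is a value, and $e,e'$ are families containing $v$.

A *scheme* on $K$ consists of a configuration, a linear functional $f_\tau$ for each test, and a finite set of *witnesses*. A witness $w$ has values $w(v)$ for $v\in K$, a dependency $y^w$, and *masses* $\mu_e(w,j)\ge0$ for the families $e$ meeting $K$. Its masses are not all zero, they vanish when $y^w_j=0$, and they satisfy
$$y^w_j\,f_\tau(g_j)=[w(v)=t]\,\big(\mu_e(w,j)-\mu_{e'}(w,j)\big). \tag{2}$$
Different witnesses may have the same values.

A member $j$ is *active* for $w$ if some $\mu_e(w,j)$ is positive. It *carries* a connected set $K'\subseteq K$ for $w$ if the masses $\mu_e(w,j)$ of all families meeting $K'$ are equal and positive. By convention, the members that carry $\emptyset$ are the active ones.

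A *tag* is a pair $(j,\rho)$, where $\rho$ assigns values to some $Z\subseteq K$. It *catches* $w$ if $w|_Z=\rho$ and $j$ carries, for $w$, some $K'\subseteq K\setminus Z$ with
$$|Z|+\kappa(K')\ge\kappa(K).$$

Link two families if they share a node of $K$. Since $K$ is connected, this makes the families meeting $K$ a connected graph. Summing (2) over $j$ therefore shows that $\lambda(w)=\sum_j\mu_e(w,j)$ is independent of $e$, and positive.

The next proof adapts the potentials of [8] and the path decompositions of [10].

**Lemma 5.** *Suppose that the configuration of a scheme is graphic or has at most ten directions. Suppose also that every $y^w$ is a circuit whose support meets a fixed set of $r$ members. Then some set of tags, at most $2^{10}r$ per member, catches all the witnesses.*

**Proof.** First let there be at most ten directions. Given $w$, let $Z$ be the set of nodes $v$ such that some test at $v$ has a functional that is nonzero on the support of $y^w$. By (2), such a test has $t=w(v)$. Thus the set of directions in the support determines $Z$ and $w|_Z$, leaving at most $2^{10}$ possibilities. Give every member all the corresponding tags.

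If $Z=K$, a tag at any active member catches $w$. Otherwise, let $K'$ be a component of $K\setminus Z$ with largest $\kappa$. By (2), any member with positive mass on a family meeting $K'$ carries $K'$, so again $w$ is caught.

Now let the configuration be graphic. By (F1), we may take its members to be the vectors $\chi_{a'}-\chi_a$ of the arcs $aa'$ of a digraph, where the $\chi_a$ are unit vectors. The circuit $y^w$ traverses a cycle $a_0,\dots,a_k=a_0$ through members $j_1,\dots,j_k$, with
$$y^w_{j_i}g_{j_i}=\gamma(\chi_{a_i}-\chi_{a_{i-1}})$$
for a constant $\gamma>0$. Start the cycle at the tail of one of the $r$ given arcs. Put $\nu_e(i)=\sum_{i'\le i}\mu_e(w,j_{i'})$. By (2),
$$\gamma f_\tau(\chi_{a_i}-\chi_{a_0})=[w(v)=t]\big(\nu_e(i)-\nu_{e'}(i)\big).$$
Let $Z_i$ be the set of nodes $v\in K$ for which the numbers $\nu_e$, $e\ni v$, fail to be all equal at $i-1$ or at $i$. The equation shows that $a_0$ and $j_i$ determine $Z_i$ and $w|_{Z_i}$. Hence there are at most $r$ tags $(j_i,w|_{Z_i})$ per member.

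Let $i(e)$ be the first index at which $\nu_e$ is positive. For each index $i$ of this form, $j_i$ is active. Define
$$Y_i=\{v\in K:\ i(e)\le i\le i(e')\text{ for some } e,e'\ni v\}.$$
These bags form a path decomposition of $K$. If $v\in Y_i\setminus Z_i$, then the numbers $\nu_e(i-1)$, $e\ni v$, are all zero, while the numbers $\nu_e(i)$ are equal and positive. So $v$ lies in no other bag, and $j_i$ carries every component of $Y_i\setminus Z_i$.

Replace each $Y_i$ by an optimal decomposition of $Y_i\setminus Z_i$, with $Y_i\cap Z_i$ added to every bag. The result is again a path decomposition of $K$. Therefore $|Z_i|+\kappa(Y_i\setminus Z_i)\ge\kappa(K)$ for some $i$, and that tag catches $w$. ∎

The arcs of a cut have no natural order, so the cographic case needs a different argument. A *cut scheme* is defined like a scheme, with three changes. Its members are the arcs of a digraph. The numbers $f_\tau(g_j)$ in (2) are replaced by the values $\beta_\tau(j)$ of a real circulation. Each $y^w$ is, up to sign, the signed indicator of the cut of a vertex set $S_w$.

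By (F1), a cographic scheme whose dependencies are circuits becomes a cut scheme after rescaling. The masses of each witness change by a positive factor, which does not affect catching.

The following proof borrows two standard devices: halving by majority vote [11] and labelling sets by their first element in a random order [3].

**Lemma 6.** *In a cut scheme with at most $m$ active arcs, some set of tags, at most $L$ per arc, catches at least a $1/L$ fraction of the witnesses.*

**Proof.** We use induction on $|K|$. Call two witnesses *disjoint on $K'$* if they differ at every node of $K'$. By (2), a circulation $\beta_{(v,t,e,e')}$ vanishes on the cut of any witness whose value at $v$ is not $t$. This has two consequences for a nonempty connected $K'\subseteq K$.

**(O1)** Suppose that $j$ has positive mass for $w$ on a family meeting $K'$, but does not carry $K'$. Then $\beta_{(v,w(v),e,e')}(j)\ne0$ for some test on $K'$. So $j$ lies in the cut of no witness disjoint from $w$ on $K'$.

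**(O2)** Let $X$ be a vertex set and $W'$ a set of witnesses. Suppose that every arc with exactly one end in $X$ lies in the cut of a witness disjoint on $K'$ from all of $W'$. Suppose also that each $w\in W'$ has positive mass inside $X$ on a family meeting $K'$. Then restriction to $X$ and $W'$ gives a cut scheme on $K'$. Indeed, the circulations for pairs $(v,t)$ used by $W'$ vanish on the boundary of $X$, and the others can be replaced by zero.

The tags $(j,\emptyset)$ catch every witness for which some arc carries $K$. Include these tags and discard those witnesses. Now (O1), with $K'=K$, applies to every arc active for a remaining witness.

*Step 1: choosing the sides of the cuts.* We reduce to schemes with the following property:
$$\text{if an arc active for } w \text{ has an end in } S_{w'}, \text{ then } w \text{ and } w' \text{ agree somewhere on } K. \tag{3}$$

Call the ends of active arcs *live*. For a vertex set $X$, the *minority side* of $w'$ is whichever of $X\cap S_{w'}$ and $X\setminus S_{w'}$ has fewer live vertices, with ties going to the first. Fix an order of the witnesses.

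For each $w$, start with $X$ equal to the whole vertex set. Find the first $w'$ disjoint from $w$ on $K$ whose minority side contains an end of an arc active for $w$. Replace $X$ by that side, and repeat until no such $w'$ exists. There are at most $h=\lfloor\log_2 2m\rfloor$ rounds. Call the sequence of chosen witnesses the *record* of $w$.

By (O1), the final $X$ contains both ends of an arc active for $w$. By (O2), the witnesses with a given record form a cut scheme on its final $X$. In this scheme, replace each $S_{w'}$ by its minority side. The stopping rule gives (3).

We claim that each arc is active in at most $(h+n+1)^{n+1}$ of these schemes. Fix an end $a$ of the arc, and let the arc be active for $w$ in the scheme of $w$. In every round, the chosen witness is then the first one that is disjoint from $w$ and has $a$ on its minority side.

We can thus recover the record by scanning, in each round, the witnesses that have $a$ on their minority side. We skip those that agree with an already known value of $w$. For each other witness, we are told either "choose it" or a node at which it agrees with $w$. The second kind of answer reveals a new value of $w$. So the answers form a word of length at most $h+n$ in which each node occurs at most once. The length and the positions of the nodes determine the word, which proves the claim.

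Tags on inactive arcs can be dropped. It therefore suffices to treat a scheme satisfying (3). Let it have $N$ witnesses.

*Step 2: finding values shared across all families.* Give $w$ the weight $\omega(w)=1/\lambda(w)$, and put $F_a=\{w:a\in S_w\}$. For $a,a'\in S_w$ and $Z\subseteq K$, define
$$\omega^w_Z(a)=\omega\{w'\in F_a: w'|_Z=w|_Z\}>0,\qquad
\delta_w(a,a')=\sum_{Z\subseteq K}\left|\log\frac{\omega^w_Z(a)}{\omega^w_Z(a')}\right|.$$
Then $\delta_w$ satisfies the triangle inequality. For any two vertices,
$$\sum_{w\in F_a\cap F_{a'}}\omega(w)\,\delta_w(a,a')\le 2^n\,\omega(F_a\triangle F_{a'}). \tag{4}$$
To see this, fix $Z$ and a class of witnesses with the same values on $Z$. Let its weights in $F_a$ and $F_{a'}$ be $s,s'>0$. Its contribution is at most $\min(s,s')\,|\log(s/s')|\le|s-s'|$, which is at most its weight in $F_a\triangle F_{a'}$.

Fix $v\in K$ and families $e,e'\ni v$. Write $\beta_t=\beta_{(v,t,e,e')}$, and set
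$$D(w)=\omega(w)\sum_{j=aa'\text{ inside }S_w}|\beta_{w(v)}(j)|\,\delta_w(a,a').$$
A witness belongs to $F_a\triangle F_{a'}$ exactly when the arc $aa'$ is in its cut. Hence (4) and (2) give
$$\sum_wD(w)\le2^n\sum_{w'}\omega(w')\sum_{j\text{ in the cut of }w'}\ \sum_t|\beta_t(j)|\le2^{n+1}N. \tag{5}$$

For a witness $w$, let $p_e$ be the following distribution on $S_w$: choose $j$ with probability $\mu_e(w,j)/\lambda(w)$, and take its end in $S_w$. By (2) and flow conservation, the restriction of $\omega(w)\beta_{w(v)}$ to the arcs inside $S_w$ has net outflow $\pm(p_e-p_{e'})$. Decomposing this flow into paths and cycles yields a coupling of $p_e$ and $p_{e'}$ with expected $\delta_w$-distance at most $D(w)$.

Fix a spanning tree of the linked families, and combine these couplings along it. By (5) and Markov's inequality, for at least half of the witnesses the expected sum of the distances is at most $n2^{n+2}$. For each such $w$, fix an outcome within this bound. It provides, for every family $e$ meeting $K$, an arc $j_e$ with $\mu_e(w,j_e)>0$ and its end $a_e\in S_w$. These satisfy
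$$\omega^w_Z(a_e)\le\Gamma\,\omega^w_Z(a_{e'})\quad\text{for all } Z,e,e',\qquad\text{where }\Gamma=\exp(n2^{n+2}).$$

Put $R=2n\Gamma^2$. For one family $e_0$, choose $Z$ to maximize $R^{|Z|}\omega^w_Z(a_{e_0})$. Then, for every $e$ and every $u\in K\setminus Z$,
$$\omega^w_Z(a_e)\ge\frac{\omega(F_{a_e})}{\Gamma^2R^n},\qquad
\omega^w_{Z\cup\{u\}}(a_e)\le\frac{\omega^w_Z(a_e)}{2n}.$$
Thus the witnesses agreeing with $w$ on $Z$ and nowhere else have at least the fraction $\eta=1/(2\Gamma^2R^n)$ of the weight of each $F_{a_e}$. By (3), $Z\ne\emptyset$.

At least $2^{-n-1}N$ witnesses obtain the same $Z$. Fix this $Z$, and call these witnesses *good*.

*Step 3: induction.* Let $K'$ be a component of $K\setminus Z$ with largest $\kappa$, or $\emptyset$ if $Z=K$. Then $|Z|+\kappa(K')\ge\kappa(K)$. Fix a family $e$ meeting $K'$, or any family meeting $K$ if $K'=\emptyset$.

Colour each pair $(v,t)$ with $v\in K'$ red or blue, independently and uniformly. A witness is red, or blue, if all its pairs on $K'$ have that colour. Independently, order the witnesses by sampling without replacement in proportion to $\omega$. Label each vertex $a$ with the first blue witness $\varphi(a)$ in $F_a$, if there is one.

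A good $w$ *succeeds* if it is red and $\varphi(a_e)|_Z=w|_Z$. With probability at least $\eta$, the first witness of $F_{a_e}$ agrees with $w$ exactly on $Z$. Given this, that witness is blue and $w$ is red with probability at least $4^{-n}$. Fix an outcome in which at least an $\eta4^{-n}$ fraction of the good witnesses succeed.

Give each arc $j$ the tag $(j,\varphi(a)|_Z)$ for each labelled end $a$. These tags catch a successful $w$ if $j_e$ carries $K'$. This includes the case $K'=\emptyset$, and so settles $|K|=1$.

For any other successful $w$, (O1) shows that $j_e$ lies in no blue cut, so its ends have the same label. Assign $w$ to the class of vertices with that label. Every arc on the boundary of a class lies in a blue cut. By (O2), each class, with the witnesses assigned to it, is a cut scheme on $K'$.

Apply the induction hypothesis in each class, and extend each resulting tag by the values of the class label on $Z$. If the old tag catches a witness on $K'$, the extended tag catches it on $K$. The classes are disjoint, so the required bounds follow. ∎

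**Definition 7.** A *model* on a nonempty connected set $K$ is a regular configuration with some members designated as *roots*. Each member $j$ has an assignment $\sigma_j$ to $K$ and weights $\alpha_e(j)\ge0$ for the families meeting $K$. For every test there must be a linear functional with
$$f_\tau(g_j)=[\sigma_j(v)=t]\big(\alpha_e(j)-\alpha_{e'}(j)\big). \tag{6}$$
A member is *marked* if it has a positive weight.

An assignment $A$ to $K$ is *realized* by a circuit $y$ if:

- the support of $y$ contains a root and a marked member; and
- whenever $j$ is in the support and $\alpha_e(j)>0$, we have $y_j>0$, and $\sigma_j$ agrees with $A$ on $e\cap K$.

**Lemma 8.** *A model on $K$ with one root and at most $m$ marked members realizes at most $mL\,d^{|K|-\kappa(K)}$ assignments.*

**Proof.** Put $\Delta=d^{|K|-\kappa(K)}\ge1$, and use induction on $|K|$. If $y$ realizes $A$, then (6) gives
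$$y_jf_\tau(g_j)=[A(v)=t]\big(y_j\alpha_e(j)-y_j\alpha_{e'}(j)\big). \tag{7}$$
Hence $\sum_jy_j\alpha_e(j)$ is positive for every family meeting $K$. In particular, a model with a single marked member realizes at most one assignment.

Consider a model on $K$ with $m'$ marked members, where $2\le m'\le m$, and with $r\le1+3\log_2m$ roots. Apply Lemma 3, and let $X_i$ have $m_i$ marked members. Extend the functionals linearly to the joints. Fix a circuit $y$ for each realized assignment.

If the circuit of $A$ meets several parts, make $A$ a witness on the hub with dependency $\hat y$. Give the member of $T_i$ used by $\hat y$ the masses $\sum_{j\in X_i}y_j\alpha_e(j)$. Summing (7) over $X_i$ verifies (2). Also, the restriction of $y$ to $X_i$, together with the coefficient $-\hat y_g$ on the used member $g\in T_i$, is a circuit. Call it the *local circuit*.

Define the $i$th *submodel* to consist of $X_i$ and those members of $T_i$ on which all the $f_\tau$ vanish. The latter are unmarked and become additional roots. If the circuit of $A$ lies in $X_i$, this submodel realizes $A$. If a member of $T_i$ carries $K$ for $A$, the submodel realizes $A$ by the local circuit.

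We claim that at most $m'L\Delta$ other assignments are realized. They form a scheme on the basic hub with at most $3m'$ active members. Each of their circuits meets the joint of a part containing a root, and these joints have at most $3r$ members. By Lemmas 5 and 6, at most $L$ tags per member catch a $1/L$ fraction of them.

Fix a tag $(g,\rho)$, with $g\in T_i$ and domain $Z$, and fix a set $K'$ through which it catches some of these assignments. Then $K'\ne K$, and $m_i\ge1$ because $g$ is active.

If $K'=\emptyset$, at most $d^{|K|-|Z|}\le\Delta$ assignments are caught in this way. Otherwise, (2) shows that the functionals of all tests on $K'$ vanish on $g$. So $X_i$, with $g$ as its only root, is a model on $K'$ in which $g$ is unmarked. The local circuits realize the restrictions to $K'$ of the assignments caught. By induction, the number caught is at most
$$m_iL\,d^{|K'|-\kappa(K')}\,d^{|K|-|Z|-|K'|}\le m_iL\Delta.$$
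Summing over the tags and the at most $2^n$ sets $K'$ proves the claim.

Now start from the given model and pass repeatedly to submodels. Each level at least halves the number of marked members in a model and adds at most three roots. There are at most $\log_2m$ levels, and the models at one level have at most $m$ marked members in total. Each level contributes at most $mL\Delta$ assignments, and the terminal models contribute at most $m$. ∎

Let $x^A$ be the vector, indexed by lines, with $x^A_\ell=[\ell\subseteq A]$. The *local polytope* consists of the vectors $x\ge0$ that sum to $1$ over the lines of each family and satisfy, for every test,
$$\sum_{\ell\text{ of }e:\ \ell(v)=t}x_\ell=\sum_{\ell\text{ of }e':\ \ell(v)=t}x_\ell. \tag{8}$$

A *TU system* is a system $Mz\le b$ with $M$ totally unimodular and $b$ real. Its *size* is its number of rows, including any bounds on variables. We write $s_j(z)=b_j-M_jz$ for the slack in row $j$.

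**Lemma 9.** *Suppose that an affine map $x$ sends the feasible region of a TU system of size $m$ into the local polytope. If the image contains $x^A$ for every $A\in[k]^V$, where $2\le k\le d$, then $(k-1)^\kappa\le mL$.*

**Proof.** Let $A_1$ be the all-ones assignment, and let $\mathcal A=\{2,\dots,k\}^V$. For each $A\in\mathcal A\cup\{A_1\}$, choose a feasible $z^A$ with $x(z^A)=x^A$. Let $J$ be the set of rows with positive slack at some chosen point. Restrict attention to the face on which all other rows are tight.

The average of the chosen points has positive slack throughout $J$. Hence the differences of slack vectors on this face span
$$\mathcal S=\{(M_ju)_{j\in J}:\ M_ju=0\text{ for all } j\notin J\}.$$
This is the dependency space of a regular configuration $(g_j)_{j\in J}$. Its matroid is the dual of the row matroid of $M$, with the members outside $J$ deleted.

Each $x_\ell$ has minimum $0$ on the face. By linear programming duality, on this face
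$$x_\ell=\sum_{j\in J}\gamma_\ell(j)\,s_j\qquad\text{with }\gamma_\ell\ge0.$$
Consequently, for each chosen point,
$$\gamma_\ell(j)>0\ \text{ and }\ s_j(z^A)>0\quad\Longrightarrow\quad\ell\subseteq A. \tag{9}$$

Let $K$ be a component of $V$ with $\kappa(K)=\kappa$. We define a model on $K$ with domain $\{2,\dots,k\}$. If $s_j(z^{A_1})>0$, give $j$ zero weights and an arbitrary $\sigma_j$. Otherwise, choose $A\in\mathcal A$ with $s_j(z^A)>0$, and put $\sigma_j=A|_K$ and $\alpha_e(j)=\gamma_{A|e}(j)$. For $t\ge2$, (9) gives
$$\sum_{\ell\text{ of }e:\ \ell(v)=t}\gamma_\ell(j)=[\sigma_j(v)=t]\,\alpha_e(j).$$
By (8), the right side of (6) is therefore orthogonal to $\mathcal S$. So the required functionals exist.

Fix a family $e\subseteq K$, and let $\ell=A_1|_e$. Since $x_\ell(z^{A_1})=1$, some $j_0$ has $\gamma_\ell(j_0)s_{j_0}(z^{A_1})>0$. Make $j_0$ the only root.

Let $A\in\mathcal A$. By (9), the vector $s(z^A)-s(z^{A_1})\in\mathcal S$ is nonpositive on the support of $\gamma_\ell$ and negative at $j_0$. Every dependency is a sum of circuits whose nonzero entries agree with it in sign. One such circuit $y$ thus has $y_{j_0}<0$ and $\gamma_\ell\cdot y<0$.

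The coordinates of the lines of $e$ have constant sum, so $(\gamma_\ell+\alpha_e)\cdot y=0$. Hence the support of $y$ contains a marked member. Any marked $j$ in the support has $s_j(z^{A_1})=0$, so that $y_j>0$ and $s_j(z^A)>0$. By (9), $y$ realizes $A|_K$.

All $(k-1)^{|K|}$ assignments are therefore realized. Lemma 8, with domain size $k-1$, gives the result. ∎

For the last part of the theorem, we need one particular network $B^*$. Put $\Theta=n\log2d$. In every conditional distribution of $B^*$, each value other than $d$ has probability greater than $1/(2d)$, and the value $d$ has positive probability less than $\exp(-(d^\kappa+1)\Theta)$.

Within this nonempty open set, choose the entries for values other than $d$ to be algebraically independent over $\mathbb Q$. All the entries are then pairwise nonproportional irreducible polynomials in these numbers. By unique factorization, the line costs of $B^*$ are linearly independent over $\mathbb Q$.

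**Theorem 10.** *For every structure, with moral graph of pathwidth $p$, there is a constant $C$ such that the following holds for all $d\ge3$. A TU system has size at least*
$$\frac{d^{p+1}}{(C\log d)^C}$$
*if it satisfies any one of these conditions.*

*(a) There are a vector $c(B)$ and a number $q(B)$, differentiable in the table entries, such that*
$$\min\{c(B)\cdot z: Mz\le b\}=q(B)-\log\max_AP(A)$$
*for every network $B$ with this structure and domain size whose entries all exceed $1/(2d)$.*

*(b) Some affine image of its feasible region lies in the local polytope and contains every $x^A$.*

*(c) The vector $b$ is integral, and there are $c$, $q$ and $\bar q$ such that the values $c\cdot z\le\bar q$ attained at feasible integer points are exactly the numbers $q-\log P(A)$, for the assignments $A$ of $B^*$.*

*All three conditions are met by a TU system of size $O(nd^{p+1})$.*

**Proof.** For the upper bound, use Algorithm 1 with empty evidence. Its objective is linear in the line costs, its integer points are the paths, and its feasible region is their convex hull. For (b), let $x_\ell$ be the total flow on the arcs whose cost includes the term $\theta_\ell$.

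For the lower bound, let the size be $m$. We may assume that $m\le d^\kappa$. It then suffices to prove $(d-2)^\kappa\le mL$. Under (b), this follows directly from Lemma 9.

Assume (a). Consider the network in which every conditional distribution gives probability $1/(2d-1)$ to the value $d$ and $2/(2d-1)$ to each other value. Let $u$ be a small vector indexed by the lines that avoid $d$. Add $u_\ell$ to the cost of each such line, and restore normalization by adjusting the entries for the value $d$. Write $\Phi(u,z)=c(B)\cdot z-q(B)$ for the resulting network $B$.

For small $u$, every most probable assignment avoids $d$. Thus
$$\min_z\Phi(u,z)=\Phi_0+\min_{A\in[d-1]^V}u\cdot x^A \tag{10}$$
for a constant $\Phi_0$. Let $\Omega$ be the optimal face at $u=0$. Let $x(z)$ be the gradient of $\Phi(\cdot,z)$ at $0$, which is affine in $z$.

Fix any $u$, and apply (10) to $\varepsilon u$ as $\varepsilon\downarrow0$. Every $z\in\Omega$ satisfies $u\cdot x(z)\ge\min_Au\cdot x^A$. The feasible region has finitely many faces, so a single point is optimal along some sequence $\varepsilon\downarrow0$. That point lies in $\Omega$ and attains equality. Therefore $x(\Omega)$ is the convex hull of the $x^A$ with $A\in[d-1]^V$. The face $\Omega$ is described by a TU system of size at most $2m$. Lemma 9, with domain size $d-1$, gives the bound.

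Assume (c). A TU system with integral right-hand sides describes the convex hull of its integer points [16, Chapter 19]. So the minimum of $c\cdot z$ is $q+\theta$ for some $0\le\theta\le\Theta$. By duality,
$$c\cdot z=q+\theta+\sum_j\gamma_js_j(z)\qquad\text{with }\gamma_j\ge0.$$
For each $A\in[d-1]^V$, choose a feasible integer point $z^A$ of cost $q-\log P(A)$. Then $\gamma_js_j(z^A)\le\Theta$ for all $j$.

Add the constraints $s_j(z)\le\max_As_j(z^A)$. The result is a TU system of size $2m$ with integral right-hand sides. On its feasible region $\Omega$,
$$c\cdot z\le q+(m+1)\Theta\le\bar q,$$
where the last inequality holds because the assignments using $d$ also have costs within the threshold.

Choose $\mathbb Q$-linear maps $\psi_\ell:\mathbb R\to\mathbb Q$ with $\psi_\ell(\theta_{\ell'})=[\ell=\ell']$, and put
$$x_\ell(z)=\sum_i\psi_\ell(c_i)z_i-\psi_\ell(q).$$
Each integer point $z$ of $\Omega$ has cost $q-\log P(A)$ for some $A$. Applying the maps $\psi_\ell$ gives $x(z)=x^A$. Hence $x(\Omega)$ lies in the local polytope and contains $x^A$ for every $A\in[d-1]^V$. Lemma 9, with $k=d-1$, completes the proof. ∎

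The transformation of [1], followed by Santos' encoding, has the form of objective required in (a). On the networks in question its penalty can be fixed at $n\log2d$, and the objective is then affine in the line costs. Condition (a) also permits any other rule set and any other encoding, provided that the constraints remain independent of the tables and the objective remains differentiable.

**Corollary 11.** *Consider a class of structures of bounded in-degree, with unrestricted domain size $d$. TU systems satisfying (a) exist with size polynomial in the number of table entries if and only if the moral graphs in the class have bounded pathwidth.*

**Proof.** Bounded pathwidth suffices by Algorithm 1. Conversely, let the in-degree be at most $k$, so that there are at most $nd^{k+1}$ entries. Suppose that a polynomial of degree $r$ bounds the size. Fix any structure in the class and let $d$ grow. Theorem 10 gives $p+1\le r(k+1)$. ∎

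For example, take a root with three children, each of which has one child. This seven-node tree has pathwidth 2, so it needs $d^{3-o(1)}$ constraints. The complete ternary tree of height $h$, directed away from its root, has pathwidth $h$ [7], and for fixed $h$ it needs $d^{h+1-o(1)}$ constraints. Both networks have $O(d^2)$ entries, and both are solved by the local polytope with $O(d^2)$ constraints.

## 4. Concluding remark

For a fixed structure and large domains, under any of the conditions of Theorem 10, total unimodularity saves at most a polylogarithmic factor over a shortest path through a path decomposition. This answers the question of [1] when polynomial solvability is to come from total unimodularity in the sense of Corollary 11. It does not restrict other reasons for polynomial solvability, as trees illustrate. Our constants grow rapidly with the number of nodes, so the theorem gives no useful lower bound when $d$ is fixed and the structure grows. The size of the smallest TU programs in that regime is not settled here.
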